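# Repeated Hessian Blocks Remove the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided matrix preconditioners such as ASGO are motivated by low-rank gradients and by Hessians that are close to block diagonal, with one block shared by all columns of a weight matrix. Their theory bounds the Hessian from above by one fixed matrix of this form, which improves the constants in the classical rates. We determine what the structure itself is worth. Suppose that the Hessian of a convex function is everywhere within a factor $\kappa$ of a block diagonal matrix that is unknown and may change arbitrarily from point to point. We prove that if every block occurs at least twice, then relative accuracy $\epsilon$ is reached with $e^{O(\sqrt\kappa)}\,r^3\,\mathrm{polylog}(pr/\epsilon)$ first-order queries. Here $p$ is the number of distinct blocks, and $r$ is the block size or the joint rank of the gradients. No smoothness constant or strong convexity is needed. Three lower bounds show that the exponential dependence on $\sqrt\kappa$, a polynomial dependence on $r$, and the repetition of blocks are all necessary. For a single weight matrix, neither low rank nor block structure alone improves on Nesterov's rate, while the two together give a superpolynomial rate.

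## 1 Introduction

Structured optimizers treat the parameters of a network as matrices. ASGO (An et al., 2025), also known as one-sided Shampoo (Xie et al., 2025a), updates $W\in\mathbb R^{m\times n}$ from gradients $G_t$ by

$$W_{t+1}=W_t-\eta\Big(\sum_{s\le t}G_sG_s^\top\Big)^{-1/2}G_t .$$

An et al. motivate this rule by two observations: gradients tend to have low rank, and Hessians tend to be nearly block diagonal. They express the second one as $\nabla^2 f(W)\preceq \mathrm{diag}(L,\dots,L)$, with one copy of a fixed matrix $L$ for each column. With exact gradients they prove the rate $O(\|L\|_*D_{\rm op}^2/T)$, where $D_{\rm op}$ bounds the spectral distance to a minimizer.

Every smooth function satisfies this inequality with a multiple of the identity as $L$. The inequality can therefore improve constants, but not the dependence on $T$. To say that a Hessian is close to block diagonal, one needs a two-sided bound at each point:

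$$\mathrm{diag}(L(W),\dots,L(W))\preceq\nabla^2f(W)\preceq\kappa\,\mathrm{diag}(L(W),\dots,L(W)).$$

Here $L(W)$ may be badly conditioned and may change quickly, so no fixed preconditioner need be useful. This raises the question: *when does block structure, by itself, make ill-conditioning harmless?*

We answer it for convex objectives and for arbitrary collections of blocks. The answer depends on whether the blocks are repeated. Our contributions are as follows.

- We give a deterministic first-order method for problems in which every block occurs at least twice. Its query complexity is polylogarithmic in the accuracy, the condition number and the number of distinct blocks, and it does not depend on the number of columns (Theorem 1, Corollary 2).
- We show that its dependence $e^{O(\sqrt\kappa)}$ on the quality of the approximation is optimal up to the constant in the exponent (Theorem 3).
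- We show that the other two restrictions are necessary for every $\kappa>1$. One large block, however often it is repeated, allows no improvement over accelerated gradient descent (Theorem 4). Without repetition, a power of the condition number is unavoidable (Proposition 5).

## 2 Related Work

**Structured Preconditioning.** AdaGrad (Duchi et al., 2011) and Shampoo (Gupta et al., 2018) build preconditioners from outer products of gradients. The one-sided version was analyzed by An et al. (2025) and Xie et al. (2025a). Accelerated and projection-free variants followed (Xie et al., 2025b; Jiang et al., 2026; D. Kovalev, 2026). Their best rate for smooth convex problems is $O(1/T^2)$, under an upper bound on the Hessian by a fixed structured matrix.

**Block Diagonal Hessians.** This structure was observed by Collobert (2004) and Zhang et al. (2024a), and it underlies Adam-mini (Zhang et al., 2024b). Zhang et al. (2024a) and Das et al. (2024) quantify its benefit on quadratics. Kunstner et al. (2023) and Gao et al. (2025) compete with the best preconditioner that is valid at all points. To our knowledge, no earlier bound is polylogarithmic in both the dimension and the condition number when the blocks vary freely with the point.

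**Origins of the Techniques.** Convex functions with pointwise well-conditioned Hessians, which are the case of a single repeated scalar block, were studied by L. Kovalev and Maldonado (2005). L. Kovalev (2007) showed that the related $\delta$-monotone maps are quasisymmetric in dimension at least two, which fails on the line. The idea of reversing a direction through a chain of small rotations comes from that theory. Our method combines descent along approximate subgradients (Hiriart-Urruty and Lemaréchal, 1993) with coin betting (Orabona and Pál, 2016), using clipping and determinant potentials in the manner of Cutkosky (2019) and Mhammedi and Koolen (2020). Its parallel backtracking resembles the packing algorithm of Luby and Nisan (1993). Our lower bounds use hidden chains (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016) and make large queries uninformative, as Carmon et al. (2020) do.

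## 3 Our Algorithm

### 3.1 Notation and problem setting

We minimize $f(W)$ over tuples $W=(W_1,\dots,W_p)$ with $W_i\in\mathbb R^{m_i\times n_i}$. We call $W_i$ a *group* and put $m=\max_i m_i$. We use the following notation.

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|X\|_A^2=\mathrm{tr}(X^\top AX)$.
- For a tuple $M=(M_i)$ of scalars or of $n_i\times n_i$ matrices, $XM=(X_iM_i)_i$ and $\|M\|_{\rm op}=\max_i\|M_i\|_{\rm op}$.
- $C$ and $c$ are positive absolute constants, and $C_\kappa$ and $c_\kappa$ depend only on $\kappa$.

A query at $W$ returns $f(W)$ and $\nabla f(W)$.

**Assumption 1 (Convexity).** $f$ is convex and $C^2$, with a minimizer $W_*$ and minimum $f_*$. We are given $W_0$, $D\ge\|W_0-W_*\|$ and $B\ge\max_{\|W-W_0\|\le D}f(W)-f_*$.

**Assumption 2 (Pointwise block structure).** For every $W$ there are matrices $L_i(W)\succeq0$ of size $m_i\times m_i$ such that for all $X$,

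$$\sum_i\|X_i\|_{L_i(W)}^2\le\nabla^2f(W)[X,X]\le\kappa\sum_i\|X_i\|_{L_i(W)}^2 .$$

**Assumption 3 (Gradient rank).** For each $i$, the columns of all the matrices $\nabla_if(W)$ lie in one subspace of dimension at most $r$.

The algorithm knows $\kappa$ and $r$, but not the matrices $L_i(W)$ or the subspaces. Assumption 3 always holds with $r=m$.

The block $L_i(W)$ occurs $n_i$ times in the model of the Hessian. The case $p=1$ is the structure used by ASGO. The case $m_i=1$ is that of its diagonal variant DASGO and of Adam-mini. The case $m_i=n_i=1$ is that of Adam.

Assumption 2 is preserved by sums. For example, it holds for the loss of a linear layer

$$f(W)=\sum_j\big(\delta^2+\|W^\top a_j-b_j\|^2\big)^{q/2},\qquad q>1,$$

with $\kappa=\max\{q-1,1/(q-1)\}$, for all data and all $\delta>0$.

### 3.2 Repeated-Block Search (Algorithm 1)

Fix $0<\epsilon\le B$ and put $F(W)=f(W)+\frac{\epsilon}{2D^2}\|W-W_0\|^2$. The routine $\mathrm{Search}(W,E)$ either lowers $F$ by $E$ or certifies that $F(W)-\min F\le KE$. With a large absolute constant $C_0$, its parameters are

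$$\rho=\kappa^{-1/2},\quad h=\lceil\pi\sqrt\kappa\rceil,\quad R=(2prB/\epsilon)^{C_0\kappa^2},\quad \ell=2\kappa\log R,$$

$$J=\lceil2000\ell^2/\rho\rceil,\quad \nu=\frac{\rho}{3J},\quad N=\lceil1000\ell/\nu^2\rceil,\quad \zeta=\frac{\rho}{1000Nr\ell},$$

$$k=4r\ell/\zeta^2,\quad T_0=\lceil800\cdot2^hkN\rceil,\quad K=500\cdot2^hNJ .$$

The routine works with a rescaled objective and its average along rays:

$$V(X)=2+\frac{F(W+D\sqrt{E/\epsilon}\,X)-F(W)}{E},\qquad \bar V(X)=\sum_{s=-J}^{J}w_sV(t_sX).$$

Here $t_s=1+s/(2J)$, and the weights $w_s\propto e^{-6\ell|s|/J}$ sum to one.

Each group keeps a sum $S_i$ of clipped gradients and, as in ASGO, a one-sided accumulator $A_i\in\mathbb R^{m_i\times m_i}$. Its *wealth* is

$$\Phi_i=\frac{\cosh\|S_i\|_{A_i^{-1}}}{p\,\det(RA_i)^{4N}} .$$

The group proposes the direction $H_i=-\nabla_{S_i}\Phi_i$, which is a multiple of $-A_i^{-1}S_i$.

**Algorithm 1 (Repeated-Block Search).** Start with $W=W_0$ and $E=B$, and call $\mathrm{Search}(W,E)$ repeatedly. If it returns a point, move $W$ there. If it certifies, output $W$ when $KE\le\epsilon/2$, and otherwise halve $E$.

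$\mathrm{Search}(W,E)$ sets $S_i=0$ and $A_i=I/R$, and repeats the *attempt* below. It certifies after $T_0$ successful attempts. As soon as any evaluation gives $V(X)\le1$, it returns the corresponding point instead.

1. Compute $H$ and set $\lambda_i=1$ for all $i$.
2. Put $X=H\lambda$, $a_v=1/\bar V(X)$, $v=a_v\nabla\bar V(X)$ and $\gamma_i=\langle v_i,X_i\rangle$. Also evaluate $\bar V$ at $\big((1-\nu\,\mathrm{sign}\,\gamma_i)X_i\big)_i$.
3. Record $v$ together with $\chi_{v,i}=\lambda_i\min\{1,\zeta/\|v_i\|_{A_i^{-1}}\}$ and $\hat v_i=\chi_{v,i}v_i$.
4. If $\bar V(X)\le4$, the attempt *succeeds*. Go to step 7.
5. Let $O=\{i:\gamma_i>0,\ \|v_i\|_{A_i^{-1}}>\zeta\}$. If $\sum_{i\in O}\gamma_i<1/4$, the attempt *fails*. Add $N$ more copies of the last record and go to step 7.
6. Multiply $\lambda_i$ by $1-\nu$ for $i\in O$, and return to step 2.
7. Summing over the records of this attempt, add $\sum_v\hat v_i$ to $S_i$ and $\sum_v\hat v_i\hat v_i^\top$ to $A_i$.

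## 4 General Convex Theory

**Theorem 1 (Convergence with repeated blocks).** Suppose that Assumptions 1–3 hold and that $n_i\ge2$ for all $i$. Then Algorithm 1 outputs $W$ with $f(W)-f_*\le\epsilon$ after at most

$$C\,4^{\pi\sqrt\kappa}\,r^3\Big(\kappa\log\frac{2prB}{\epsilon}\Big)^{C}$$

queries.

**Comparison with ASGO.** For $p=1$ and fixed $\kappa$ and $r$, the error after $T$ queries is $B\exp(-\Omega(T^{c}))$, uniformly in $m$ and $n$. The known rates for ASGO and its accelerated variants are $T^{-1/2}$, $T^{-1}$ and $T^{-2}$. The assumptions differ in both directions. We require a lower bound on the Hessian by the same matrix that bounds it from above, but we allow that matrix to be unbounded and to vary.

**Comparison with other first-order methods.** Cutting-plane methods also depend logarithmically on $B/\epsilon$, but their bounds are at least linear in the dimension $\sum_im_in_i$. Methods that learn a fixed preconditioner depend on the best condition number that such a preconditioner achieves. Under Assumption 2 this number can be infinite.

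**Remark 1.** The proof is in Appendix B. The wealth functions force the recorded gradients of each group to cancel, apart from a few clipped ones. These exceptions occur at different times in different groups, so no common reweighting removes them, and convexity alone gives no certificate. The key step is Lemma 3. It lets every group delete its own exceptions, simultaneously, at a total cost $2^h$ that does not depend on $p$.

## 5 Smooth Theory

We say that $f$ has condition number at most $Q$ if $\mu I\preceq\nabla^2f\preceq Q\mu I$ for some $\mu>0$.

**Corollary 2 (Smooth convergence).** Suppose that Assumption 2 holds with all $n_i\ge2$, and that $f$ has condition number at most $Q$, with $\mu$ and $Q$ known. Then the initial gap $f(W_0)-f_*$ can be reduced by a factor $\epsilon\le1$ with

$$C\,4^{\pi\sqrt\kappa}\,m^3\big(\kappa\log(2pmQ)\big)^C\log(2/\epsilon)$$

queries.

Accelerated gradient descent uses $O(\sqrt Q\log(1/\epsilon))$ queries. We now show that none of the three restrictions in Corollary 2 can be dropped.

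A class of functions *needs $T$ queries* if, for every randomized algorithm that makes fewer than $T$ queries, there is an $f$ in the class for which the output satisfies

$$f(W)-f_*\ge\tfrac1{16}\big(f(0)-f_*\big)$$

with probability at least $1/2$. The results below concern the class of functions that satisfy Assumption 2 and have condition number at most $Q$. They hold even if a query reveals all derivatives of $f$ at the query point.

**Theorem 3 (The dependence on $\kappa$ is optimal).** Let $m_i=1$ and $n_i=2$ for all $i$. For every sufficiently large $\kappa$ there are $p,Q\le e^{C\sqrt\kappa}$ for which the class needs $e^{c\sqrt\kappa}$ queries.

**Theorem 4 (One large block gives no gain).** Let $\kappa>1$ and $p=1$, and let the number of columns be arbitrary. If $Q$ is sufficiently large and $m\ge Q^{C_\kappa}$, then the class needs $c\sqrt Q$ queries.

**Proposition 5 (Repetition is necessary).** Let $\kappa>1$ and $m_i=n_i=1$ for all $i$. If $Q$ is sufficiently large and $p\ge Q^{C_\kappa}$, then the class needs $Q^{c_\kappa}$ queries.

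For the parameters of Theorem 3, the upper and lower bounds are both $e^{\Theta(\sqrt\kappa)}$. Taking $m=\lceil Q^{C_\kappa}\rceil$ in Theorem 4 shows that any bound polylogarithmic in $Q$ must contain a power of $m$. The proofs are in Appendices C and D.

## 6 Further Discussions

**Low rank and block structure work together.** Consider one weight matrix and the worst-case error $\Theta(L_0D^2/T^2)$ for $L_0$-smooth convex functions. Low rank alone does not improve it, because an arbitrary function of the first row has gradient rank one. Block structure alone does not improve it either, even when $\kappa$ is close to one, as the proof of Theorem 4 shows. With both, Theorem 1 beats every power of $T$.

**Why two copies suffice.** Assumption 2 lets us rotate the columns of a group through an angle of about $\kappa^{-1/2}$, at the cost of a factor two. With two columns, $\lceil\pi\sqrt\kappa\rceil$ such rotations reverse a sign. With one column there are no small rotations. Thus the hypothesis that coordinates share their curvature in pairs already changes the dependence on $Q$ from polynomial to polylogarithmic.

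## 7 Conclusions

We showed that pointwise block structure removes the polynomial dependence on the condition number when the blocks are repeated and are small, or the gradients have low rank. Both conditions are necessary, and the optimal price of the approximation is $e^{\Theta(\sqrt\kappa)}$.

The results have three limitations. We do not determine the constant in this exponent or the optimal power of $r$. We assume convexity and exact function values and gradients. Finally, the constants in Algorithm 1 are far too large for direct use in training.

## A Auxiliary Lemmas for the Proof

**Lemma 1 (Parallelogram inequality).** Let $\Psi$ be $C^2$ and satisfy Assumption 2. If $\|M\|_{\rm op}\le\rho$, then for all $X,Y$,

$$\Psi(X+YM)+\Psi(X-YM)\le\Psi(X+Y)+\Psi(X-Y).$$

If $\Psi$ is also strongly convex, then its convex conjugate is $C^2$ and satisfies Assumption 2 with the same $\kappa$.

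*Proof.* Put $U=Y+YM$ and $U'=Y-YM$. The right side minus the left side equals

$$\int_0^1\!\!\int_0^1\nabla^2\Psi(X-Y+sU+tU')[U,U']\,ds\,dt .$$

At each point the integrand is

$$\nabla^2\Psi[Y,Y]-\nabla^2\Psi[YM,YM]\ge\sum_i\|Y_i\|_{L_i}^2-\kappa\sum_i\|Y_iM_i\|_{L_i}^2\ge0 .$$

The Hessians of the conjugate are the inverses of those of $\Psi$. They satisfy Assumption 2 with the blocks $L_i^{-1}/\kappa$. ∎

**Lemma 2 (Growth).** Under the hypotheses of Theorem 1,

$$f(W)-f_*\le2B\big(1+\|W-W_0\|/D\big)^{4\kappa}\quad\text{for all }W.$$

*Proof.* Let $g(t)=\max_{\|X\|\le t}f(W_0+X)-f_*$, and fix $X$. Pair up the columns of $X_i$, leaving out a column of smallest norm if $n_i$ is odd. Let $U_i$ act as $\begin{pmatrix}-\tau_i&1\\-1&-\tau_i\end{pmatrix}$ on each pair and as $1$ on the remaining column. Choose $\tau_i\in[0,1]$ so that $\langle X_i,X_iU_i\rangle=0$. The singular values of $U_i$ lie in $[1,\sqrt2]$.

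Put $\delta=1/(2\kappa)$ and $Y=\delta\sqrt\kappa\,XU$. Then $\|X\pm Y\|^2\le(1+\delta)\|X\|^2$. Apply Lemma 1 to $f-f_*\ge0$ at $W_0+X$ with $M=\rho U^{-1}$. This gives

$$f(W_0+(1+\delta)X)-f_*\le2g(\sqrt{1+\delta}\,\|X\|).$$

Hence $g(\sqrt{1+\delta}\,t)\le2g(t)$ for all $t$. Iterate from $g(D)\le B$ and use $2\log2/\log(1+\delta)\le4\kappa$. ∎

**Lemma 3 (Groupwise reweighting).** Let all $n_i\ge2$, and let $\psi\ge0$ be $C^2$ and satisfy Assumption 2. On a finite probability space, let $G$ be a random point, let $\chi_i\in[0,1]$ be random scalars, and let $M_i$ be random $n_i\times n_i$ matrices. Suppose that for every $i$,

$$\mathbb E[1-\chi_i]\le2^{-h}/100\qquad\text{and}\qquad\|M_i\|_{\rm op}\le\rho/100 .$$

Put $\Omega_i=\chi_i(I-M_i)$ and $Z_i=\mathbb E[G_i\Omega_i]\,(\mathbb E\Omega_i)^{-1}$. Then

$$\psi(Z)\le2^h\,\mathbb E\psi(G).$$

*Proof.* For $\|\Lambda\|_{\rm op}\le\rho$, define the *merge* of two points $X,X'$ as

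$$\tfrac12X(I+\Lambda)+\tfrac12X'(I-\Lambda).$$

By Lemma 1 and $\psi\ge0$, the value of $\psi$ at the merge is at most $\psi(X)+\psi(X')$.

*Decomposition.* Since $2^{-h}\le\rho$, we have $\|\mathbb E\Omega_i-I\|_{\rm op}\le\rho/50$. Therefore

$$\Lambda_i':=\Omega_i(\mathbb E\Omega_i)^{-1}-\chi_iI=\chi_i(I-M_i-\mathbb E\Omega_i)(\mathbb E\Omega_i)^{-1}$$

has norm at most $\rho/14$. Put $\bar G=\mathbb EG$ and $d_i=\mathbb E[(G_i-\bar G_i)(1-\chi_i)]$. Then

$$Z=\bar G-d+\mathbb E[(G-\bar G)\Lambda']=\tfrac17Z'+\tfrac67Z'',$$

where

$$Z'=\bar G+7\,\mathbb E[(G-\bar G)\Lambda'],\qquad Z''=\bar G-\tfrac76d .$$

By convexity it suffices to bound $\psi(Z')$ and $\psi(Z'')$.

*The point $Z'$.* It is the expected merge of $G$ with an independent copy, using $\Lambda=14\Lambda'$. Jensen's inequality gives $\psi(Z')\le2\,\mathbb E\psi(G)$.

*The point $Z''$.* Place independent copies of $(G,\chi)$ at the $2^h$ leaves of a complete binary tree. Mark each leaf *for $i$* with probability $1-\chi_i$, independently across leaves.

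Independently of the leaves, choose $\lfloor n_i/2\rfloor$ disjoint coordinate planes of $\mathbb R^{n_i}$ uniformly at random. Let $U_i$ rotate each of them by $\pi/h$. Then $\|U_i-I\|_{\rm op}\le\rho$ and $\mathbb EU_i^h=-c_iI$, where $c_i=1$ for even $n_i$ and $c_i=1-2/n_i\ge1/3$ for odd $n_i$. Also toss an independent coin for $i$, with a probability $\alpha_i$ of heads that is chosen below.

Merge upward through the tree, choosing the matrices $\Lambda_i$ as follows. Suppose that the coin for $i$ shows heads and exactly one leaf is marked for $i$. At each ancestor of that leaf, take $\Lambda_i=\pm(U_i-I)$, with the sign that gives the coefficient $U_i/2$ to the child containing the leaf. In all other cases take $\Lambda_i=0$. Let $Y$ be the value at the root. Then $\psi(Y)$ is at most the sum of $\psi$ over the leaves, so

$$\psi(\mathbb EY)\le2^h\,\mathbb E\psi(G).$$

It remains to compute $\mathbb EY_i$. Let $\beta=\mathbb E[1-\chi_i]$. If $\beta=0$, then $d_i=0$ and $\mathbb EY_i=\bar G_i$. Otherwise, let $G^1$ and $G^0$ be the conditional means of $G_i$ at a marked and at an unmarked leaf. Then $d_i=\beta(1-\beta)(G^1-G^0)$.

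The coefficients of the leaves in $Y_i$ sum to $I$. They depend only on the marks for $i$, the coin and $U_i$. When rotations are used, the marked leaf has coefficient $2^{-h}U_i^h$. In that case $Y_i$ differs from the plain average of the leaves by $2^{-h}(G^1-G^0)(U_i^h-I)$ in conditional mean. This case has probability $\alpha_i2^h\beta(1-\beta)^{2^h-1}$. Hence

$$\mathbb EY_i=\bar G_i-\alpha_i(1-\beta)^{2^h-2}(1+c_i)\,d_i .$$

Since $(1-\beta)^{2^h-2}(1+c_i)\ge0.99\cdot\frac43>\frac76$, we can choose $\alpha_i\in[0,1]$ so that $\mathbb EY_i=Z_i''$. ∎

**Lemma 4 (Wealth).** Step 7 changes $\Phi_i$ to at most $\Phi_i-\sum_v\langle H_i,\hat v_i\rangle$, provided the attempt has at most $2N$ records.

*Proof.* Drop the index $i$, and take all norms with respect to $A^{-1}$ before the update. Put $U=\sum_v\hat v$, $a=\|U\|^2$ and $\sigma=\sum_v\|\hat v\|^2$. Then $a\le2N\sigma$ and $\|U\|\le2N\zeta\le1/2$.

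The Hessian of $g(S)=\cosh\|S\|$ is bounded by $g(S)$ in this norm, and $g\le e^{1/2}g(S)$ on the segment from $S$ to $S+U$. Therefore

$$g(S+U)\le g(S)(1+b+a),\qquad b=\langle\nabla g(S),U\rangle/g(S),\qquad|b|\le1/2 .$$

Increasing $A$ does not increase the numerator of $\Phi$. It multiplies the denominator by at least $(1+\sigma)^{4N}\ge1+2a$. Since $1+b+a\le(1+b)(1+2a)$, the new wealth is at most $\Phi(1+b)=\Phi-\langle H,U\rangle$. ∎

## B Proof of Convergence

Fix a call $\mathrm{Search}(W,E)$. Throughout Algorithm 1 we have $F(W)\le F(W_0)$ and $\epsilon/(4K)\le E\le B$. The first inequality gives $\|W-W_0\|\le D\sqrt{2B/\epsilon}$. Lemma 2 then implies

$$V(X)\le2+M_0\max\{1,\|X\|\}^{4\kappa},\qquad M_0=(12KB/\epsilon)^{4\kappa}.\tag{1}$$

We have $\log(pT_0NM_0)=O\big(\kappa(\sqrt\kappa+\log(2prB/\epsilon)+\log\ell)\big)$, with an implied constant that does not depend on $C_0$. We can therefore fix $C_0$ so that

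$$R\ge(20\,pT_0NM_0)^3.\tag{2}$$

The function $V$ is $1$-strongly convex and satisfies Assumption 2. Define

$$\psi(G)=\sup_X\{\langle G,X\rangle-V(X)+2\}.$$

Then $\psi$ is nonnegative and $1$-smooth, and it satisfies Assumption 2 by Lemma 1. Moreover,

$$\psi(0)=\frac{F(W)-\min F}{E},\qquad\psi(G)\ge\|G\|-M_0.\tag{3}$$

As long as the call has not returned a point, every evaluated value of $V$ exceeds $1$. In particular, $a_v<1$.

**Lemma 5 (One attempt).** Suppose that $\sum_i\Phi_i\le R$ at the start of an attempt. Then step 2 is executed at most $41\ell/\nu$ times, and every record satisfies

$$\sum_i|\gamma_i|\le2/\nu,\qquad a_v\,\psi(v/a_v)\le15J .$$

If the attempt fails, its last record satisfies $\sum_i\langle H_i,\hat v_i\rangle\ge1/4$.

*Proof.* Since $A_i\succeq I/R$, we have $\|H\|\le R^{3/2}$. By (1) and (2), $V\le e^{5\ell}$ on the ball of radius $2R^{3/2}$.

Fix an execution of step 2 and write $V_s=V(t_sX)$ for $|s|\le J+1$. Let $\alpha$ be a tuple of scalars with $|\alpha_i|\le\nu$. Apply Lemma 1 at $t_sX$ with $Y=X/(2J)$ and $M=2Jt_s\alpha$, and sum with the weights $w_s$:

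$$\bar V(X+X\alpha)+\bar V(X-X\alpha)-2\bar V(X)\le\sum_{|s|\le J}w_s(V_{s+1}+V_{s-1}-2V_s).$$

For $|s|\le J$ we have $V_s>0$, and its coefficient on the right is at most

$$(2\cosh(6\ell/J)-2)w_s\le40(\ell/J)^2w_s\le\nu w_s/16 .$$

The two terms with $|s|=J+1$ contribute at most $2e^{-6\ell}e^{5\ell}\le\nu/16$. Since $\bar V(X)>1$, the right side is at most $\nu\bar V(X)/8$. Bounding $\bar V(X-X\alpha)$ from below by the tangent plane at $X$ gives

$$\bar V(X+X\alpha)\le\bar V(X)\Big(1+\frac\nu8+\sum_i\alpha_i\gamma_i\Big).\tag{4}$$

For $\alpha_i=-\nu\,\mathrm{sign}\,\gamma_i$, the left side was evaluated in step 2 and is positive. Hence $\sum_i|\gamma_i|\le2/\nu$. Also by (4), step 6 multiplies $\bar V(X)$ by at most $1-\nu/8$. This bounds the number of executions of step 2.

Next, $\sum_sw_st_s=1$, so $v/a_v=\sum_sw_st_s\nabla V(t_sX)$ is a convex combination of gradients. Each of them satisfies

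$$\psi(\nabla V(t_sX))=2-V_s+t_s\langle\nabla V(t_sX),X\rangle\le1+2Jt_s(V_{s+1}-V_s).$$

We have $t_s\le3/2$, $w_s\le2w_{s+1}$ for $s<J$, and $w_JV_{J+1}\le1$. It follows that

$$\psi(v/a_v)\le1+\tfrac92J\big(2\bar V(X)+1\big)\le15J\,\bar V(X).$$

Finally, suppose that the attempt fails. Convexity gives $\sum_i\gamma_i\ge(\bar V(X)-2)/\bar V(X)>1/2$, so $\sum_{i\notin O}\gamma_i\ge1/4$. We have

$$\langle H_i,\hat v_i\rangle=\min\{1,\zeta/\|v_i\|_{A_i^{-1}}\}\,\gamma_i.\tag{5}$$

This is nonnegative for $i\in O$ and at least $\gamma_i$ for $i\notin O$. ∎

**Lemma 6 (Invariants).** After each completed attempt, the following statements hold.

1. There have been no more failures than successes, and $\sum_i\Phi_i\le R$.
2. For every $i$, $\|S_i\|_{A_i^{-1}}\le10Nr\ell$.
3. For every $i$, at most $k$ attempts contain a record with $\chi_{v,i}\ne1$.

*Proof.* We prove the first claim by induction. The initial total wealth is $1$. By Lemma 5, the current attempt has at most $2N$ records. Put $\Gamma=82\ell/\nu^2$. By Lemmas 4 and 5 and by (5), a success raises the total wealth by at most $\Gamma$. A failure changes it by at most $\Gamma-N/4\le-\Gamma-1$. Wealth is positive, so failures cannot outnumber successes. The total wealth is at most $1+T_0\Gamma\le R$.

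There are therefore at most $4T_0N$ records. By (3) and Lemma 5, each has $\|v\|\le15J+M_0$. Hence $A_i\preceq RI$ by (2).

By induction over the whole run, the columns of $S_i$, $H_i$, $v_i$ and of the $i$-th group of $W-W_0$ lie in the subspace of Assumption 3. Thus $A_i-I/R$ has rank at most $r$, and

$$\log\det(RA_i)\le2r\log R\le2r\ell.\tag{6}$$

Now $\Phi_i\le R$ gives $\|S_i\|_{A_i^{-1}}\le\log(2pR)+8Nr\ell\le10Nr\ell$.

If an attempt has some $\chi_{v,i}\ne1$, then it has a record with $\|v_i\|_{A_i^{-1}}>\zeta$. The first such record has $\lambda_i=1$, so $\|\hat v_i\|_{A_i^{-1}}=\zeta$. The attempt therefore raises $\log\det A_i$ by at least $\log(1+\zeta^2)\ge\zeta^2/2$. The third claim follows from (6). ∎

**Proof of Theorem 1.** Suppose that $\mathrm{Search}(W,E)$ certifies. Let $a=\sum_va_v$, summed over all records. Each success has a record with $a_v\ge1/4$, so $a\ge T_0/4$.

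Choose a record $v$ with probability $a_v/a$. Using the final values of $S_i$ and $A_i$, put

$$G=v/a_v,\qquad\chi_i=\chi_{v,i},\qquad M_i=\hat v_i^\top A_i^{-1}S_i .$$

Lemmas 5 and 6 give

$$\mathbb E[1-\chi_i]\le\frac{2Nk}{T_0/4}\le\frac{2^{-h}}{100},\qquad\|M_i\|_{\rm op}\le10Nr\ell\zeta=\frac\rho{100},$$

$$\mathbb E\psi(G)\le\frac{4T_0N\cdot15J}{T_0/4}=240NJ .$$

Thus Lemma 3 applies. Since $\sum_v\hat v_i=S_i$ and $\sum_v\hat v_i\hat v_i^\top=A_i-I/R$,

$$\mathbb E[G_i\Omega_i]=\frac{S_i-(A_i-I/R)A_i^{-1}S_i}{a}=\frac{A_i^{-1}S_i}{aR}.$$

Hence the point $Z$ of Lemma 3 has $\|Z_i\|\le20Nr\ell/\sqrt R$, and $\|Z\|\le1$ by (2). A nonnegative $1$-smooth function satisfies $\|\nabla\psi\|^2\le2\psi$. Therefore

$$\psi(0)\le2\psi(Z)+\|Z\|^2\le480\cdot2^hNJ+1\le K .$$

By (3), the certificate $F(W)-\min F\le KE$ is correct. At termination,

$$f(W)\le F(W)\le\min F+\epsilon/2\le f_*+\epsilon .$$

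When a value of $E$ is first used, the gap in $F$ is at most $2KE$. So there are at most $2K+1$ calls for each of the $O(\log(KB/\epsilon))$ values of $E$. Each call makes $O(T_0J\ell/\nu)$ queries. Finally, $K\le2^h\ell^C$, $T_0\le2^hr^3\ell^C$ and $\ell=O(\kappa^3\log(2prB/\epsilon))$. ∎

**Proof of Corollary 2.** If the current gap is at most $\Delta$, apply Theorem 1 with $r=m$, $D^2=2\Delta/\mu$, $B=4Q\Delta$ and accuracy $\Delta/2$. Start from $\Delta=\|\nabla f(W_0)\|^2/(2\mu)$, which lies between $f(W_0)-f_*$ and $Q(f(W_0)-f_*)$. Repeat $\lceil\log_2(Q/\epsilon)\rceil$ times. ∎

## C Proof of Theorem 3 and Proposition 5

Each group is a vector $y_i\in\mathbb R^n$, with $n=2$ for Theorem 3 and $n=1$ for Proposition 5. An auxiliary variable $z$ is blocked by a sequence of walls, and each wall can be removed only by moving one hidden group. Symbols introduced in Appendices C and D are local to them.

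**Step 1: A wall.** Fix $\theta\in(0,1)$. For $\sigma>0$ and $x\in\mathbb R$, let

$$w(\sigma,x)=\max_{\xi>0}\{P(\sigma,\xi)-\xi x-\xi^2/2\},\qquad P=\sigma^{1+\theta}\xi^{1-\theta}.$$

The maximizer solves $P_\xi=\xi+x$. It is smooth in $(\sigma,x)$ and decreasing in $x$. With $\Delta=1-P_{\xi\xi}=1+\theta(1-\theta)(\sigma/\xi)^{1+\theta}$, implicit differentiation gives

$$w_{xx}=1/\Delta,\qquad w_{\sigma x}=-P_{\sigma\xi}/\Delta,\qquad w_{\sigma\sigma}=P_{\sigma\sigma}+P_{\sigma\xi}^2/\Delta .$$

Since $P_{\sigma\sigma}|P_{\xi\xi}|=\frac{\theta^2}{1-\theta^2}P_{\sigma\xi}^2$, we obtain

$$w_{\sigma x}^2\le(1-\theta^2)\,w_{\sigma\sigma}w_{xx}.\tag{7}$$

The function $w$ is nonnegative, increasing in $\sigma$ and decreasing in $x$. It has three further properties.

- **(W1)** $w_{xx}$ is at most $1$ and is decreasing in $x$. At $x=0$ it equals $1/(1+\theta)\ge1/2$.
- **(W2)** If $x\le1$ and $\sigma\ge2/(1-\theta)$, then the maximizer has $\xi\ge1$, so $w_\sigma>1$.
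- **(W3)** $w(\sigma,0)\le\sigma^2$. For $x>0$, $w(\sigma,x)\le\sigma^{(1+\theta)/\theta}x^{-(1-\theta)/\theta}$. For $x\ge\sigma$, $w(\sigma,-x)\le3x^2$.

The first bound in (W3) is Young's inequality. The second holds because $P>\xi x$ forces $\xi^\theta<\sigma^{1+\theta}/x$. The third follows from $P\le x^2+x\xi$.

**Step 2: The function.** For $n=1$, take $\theta=\kappa^{-1/2}$ and $u=1$. For $n=2$, take $\theta=1/2$ and $\eta=\sqrt{140/\kappa}\le1/2$, and let $u=(\cos\varphi,\sin\varphi)$, where the random angle $\varphi\in[-\pi,\pi]$ has density proportional to $e^{-|\varphi|/\eta}$.

For a large integer $T$, put

$$Y=2\cdot16^{\theta/(1-\theta)}T^{(1+\theta)/(1-\theta)},\quad\mu=\frac1{8Y^2},\quad b=\frac{1-\theta^2}2,\quad R_*^2=\frac{8T}{\mu b}.$$

Let $p\ge T+2TR_*^2$. Let $\sigma(\cdot)$ be smooth, convex and nondecreasing, with $\sigma(s)=1/p$ for $s\le0$ and $\sigma'(s)=1$ for $s\ge1$.

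Choose distinct indices $i_1,\dots,i_T$ uniformly at random. Put $k_{i_j}=j$, and put $k_i=T$ for all other $i$. For $z<2T$, define

$$\mathcal F(z,y)=-z+e^{z-T}+\frac\mu2\big(1+(2-z/T)^{-b}\big)\|y\|^2+\sum_i\mathbb E_u\,w\big(\sigma(z-k_i),\langle u,y_i\rangle\big),$$

and let $f(y)=\min_z\mathcal F(z,y)$.

**Step 3: The Hessian.** Every summand $g$ of $\mathcal F$ satisfies

$$\nabla^2g[(t,x),(t,x)]\ge\theta^2\,\nabla^2g[(0,x),(0,x)]\ge0\quad\text{for all }t,x.\tag{8}$$

For the walls this follows from (7) and $w_\sigma\sigma''\ge0$. For $\phi(z)\|y\|^2$ with $\phi=(2-z/T)^{-b}$, it follows from $2\phi'^2/(\phi\phi'')=2b/(b+1)\le1-\theta^2$. The remaining summands are convex and depend only on $z$ or only on $y$.

Thus $\mathcal F$ satisfies (8). Also $\mathcal F_{zz}>0$, $\mathcal F_z\to-1$ as $z\to-\infty$, and $\mathcal F_z\ge0$ at $z=T$. So there is a unique minimizer $z(y)\le T$, and $z(\cdot)$ and $f$ are smooth. The Hessian of $f$ is a Schur complement, and (8) gives

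$$\theta^2\mathcal F_{yy}\preceq\nabla^2f\preceq\mathcal F_{yy}\preceq(1+2\mu)I .$$

The matrix $\mathcal F_{yy}$ has one diagonal block for each group. The function $f$ is $\mu$-strongly convex, so its condition number is $O(Y^2)$. For $n=1$, Assumption 2 follows.

For $n=2$, each block is a positive multiple of $I$ plus $\int\omega(\varphi)uu^\top d\varphi$, where $\omega$ is the density of $\varphi$ times $w_{xx}(\sigma,\langle u,y_i\rangle)$. Rotate $u$ by $2\eta$ toward $-y_i$. The density falls by a factor of at most $e^2$. The quantity $\langle u,y_i\rangle$ either does not increase or remains nonpositive, so by (W1) the factor $w_{xx}$ falls by a factor of at most $2$. Hence, on the circle,

$$\omega(\varphi)\le2e^2\big(\omega(\varphi+2\eta)+\omega(\varphi-2\eta)\big).$$

Given a unit vector $x$, let $\mathcal A$ consist of the two arcs of length $2\eta$ centered at the directions orthogonal to $x$. Their shifts by $\pm2\eta$ lie outside $\mathcal A$, so $\int_{\mathcal A}\omega\le30\int_{\mathcal A^c}\omega$. Therefore

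$$\int\omega\,\langle u,x\rangle^2\ge\frac{\sin^2\eta}{31}\int\omega\ge\frac{\eta^2}{35}\int\omega .$$

Each block thus has condition number at most $35/\eta^2$. Take $L_i$ to be $\theta^2$ times its smallest eigenvalue. Then Assumption 2 holds with the factor $140/\eta^2=\kappa$.

**Step 4: Values.** We have $f(y)\ge-z(y)\ge-T$ and $f(0)\le\mathcal F(0,0)\le2$.

For $n=1$, take the largest $T$ for which the bound in Step 3 makes the condition number at most $Q$. Then $T\ge Q^{c_\kappa}$, and $p=Q^{C_\kappa}$ is large enough. For $n=2$, take the largest $T$ with $3Y^2e^{-1/\eta}\le1/16$. Since $Y=32T^3$, this gives $T=e^{\Theta(\sqrt\kappa)}$, and $p,Q\le e^{C\sqrt\kappa}$ suffice.

Set $z=T$, set the first coordinate of every $y_{i_j}$ to $Y$, and set all other coordinates to zero. We have $\langle u,y_{i_j}\rangle\ge Y/2$ always if $n=1$, and with probability at least $1-e^{-1/\eta}$ if $n=2$. By (W3), each hidden wall contributes at most $1/8$, and the other groups contribute at most $1$ in total. Hence

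$$f_*\le-T+1+\mu TY^2+T/8+1=-3T/4+2 .$$

For large $T$, every $y$ with $z(y)\le T/2$ therefore satisfies

$$f(y)-f_*\ge T/4-2\ge(f(0)-f_*)/16.\tag{9}$$

**Step 5: Information.** Let $s_0=\lceil1+2/(1-\theta)\rceil$. We use three facts.

1. If $\|y\|\ge R_*$, then $\mathcal F_z(0,y)>0$, so $z(y)<0$.
2. If $\|y_{i_j}\|\le1$, then $z(y)<j+s_0$ by (W2).
3. Let $f_j$ be obtained by resetting $k_{i_{j+1}},\dots,k_{i_T}$ to $T$. If $z(y)<j+1$, then $f=f_j$ near $y$, because the two functions being minimized are convex in $z$ and agree for $z\le j+1$.

Fix the random seed of the algorithm and treat its output as a last query. Answer query $t$ using $f_{(s_0+1)t}$, for $t\le T/(2s_0+2)$. The query $y^t$ then depends only on the hidden indices before position $j=(s_0+1)(t-1)+1$.

If $\|y^t\|<R_*$, at most $R_*^2$ of its groups have norm above $1$. The index $i_j$ is among them with conditional probability at most $R_*^2/(p-T)\le1/(2T)$. By the first two facts and a union bound, with probability at least $1/2$ we have $z(y^t)<(s_0+1)t$ for all $t$.

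On this event all answers are those of $f$ by the third fact, and the output satisfies (9). Averaging over the seed and the indices yields a fixed $f$ with the same property. The class therefore needs $\Omega(T/s_0)$ queries, which proves both statements. ∎

## D Proof of Theorem 4

**Step 1: The function.** Choose $\eta\in(0,1/2]$ with $(1+6\eta)/(1-\eta)\le\kappa$. Put

$$T=\lfloor\sqrt{Q/96}\rfloor,\qquad\mu=\frac1{2T^2},\qquad s=(\mu/2)^{2/\eta},\qquad R_1=4T^2/s .$$

There is a smooth nondecreasing function $q$ with $q=0$ on $[0,s]$, $q=1$ on $[1,\infty)$ and $tq'(t)\le\eta(q(t)+\mu)$. Indeed, $\log(q+\mu)$ has to rise by at most $\frac\eta2\log(1/s)$.

On any Euclidean space, let $\phi(x)=\int_0^{\|x\|}tq(t)\,dt$. Writing $q=q(\|x\|)$, we have

$$qI\preceq\nabla^2\phi(x)\preceq\big(q+\eta(q+\mu)\big)I,\qquad\frac{\|x\|^2-1}2\le\phi(x)\le\frac{\|x\|^2}2.\tag{10}$$

Let $i_0=1$, and choose distinct $i_1,\dots,i_T$ uniformly from $\{2,\dots,m\}$. Let $x_j$ be row $i_j$ of $W$, and put

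$$\Gamma(W)=\sum_{j=1}^T\phi(x_j-x_{j-1}),\qquad b_j=e_{i_j}-e_{i_{j-1}} .$$

Since $\sum_jb_jb_j^\top\preceq4I$, we have $0\le\Gamma\le2\|W\|^2$ and $\|\nabla\Gamma\|\le4\|W\|$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\chi(W)=\chi_0(\delta\log(\|W\|/R_1))$. Its first two derivatives are $O(\delta/\|W\|)$ and $O(\delta/\|W\|^2)$. For a small $\delta$ depending only on $\eta$, the operator

$$\nabla^2(\chi\Gamma)-\chi\nabla^2\Gamma$$

therefore has norm at most $\eta$, and it vanishes for $\|W\|\le R_1$. Also $\chi=0$ for $\|W\|\ge R_2:=R_1e^{1/\delta}$. Define

$$f(W)=\frac\mu2\|W\|^2+R_1^2\,\phi(W/R_1)+\chi(W)\Gamma(W)-[W]_{1,1}.$$

**Step 2: The Hessian.** Let

$$L(W)=\big(\mu+q(\|W\|/R_1)\big)I+\chi(W)\sum_jq(\|x_j-x_{j-1}\|)\,b_jb_j^\top .$$

We have $L(W)\succeq\mu I$ everywhere, and $L(W)\succeq I$ when $\|W\|\ge R_1$. With (10) and the bound on the cutoff error, this gives

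$$(1-\eta)\|X\|_{L(W)}^2\le\nabla^2f(W)[X,X]\le(1+6\eta)\|X\|_{L(W)}^2 .$$

Hence Assumption 2 holds, and $\frac\mu2I\preceq\nabla^2f\preceq24I$. The condition number is at most $96T^2\le Q$.

**Step 3: Values.** We have $f(0)=0$. Taking $x_j=(T-j)e_1^\top$ and all other rows zero gives

$$f_*\le T/4+T/2-T=-T/4 .$$

If $\|W\|>R_1\ge2/\mu$, then $f(W)\ge0$. If $\|W\|\le R_1$, then (10) gives $\phi(x)-\|x\|\ge-1$, and so for every $j$,

$$f(W)\ge\frac\mu2\|W\|^2-j-\|x_j\|.\tag{11}$$

Some $j$ has $\|x_j\|\le\|W\|/\sqrt T$. Hence $f_*\ge-T-1/(2\mu T)=-2T$.

**Step 4: Information.** Fix the random seed and treat the output as a last query. Answer query $t$ using the function in which $\Gamma$ retains only its first $t$ terms. Query $t$ then depends only on $i_1,\dots,i_{t-1}$.

This answer agrees with $f$ near the query if $\|W\|>R_2$, or if $\|x_j\|<s/2$ for all $j\ge t$. A matrix with $\|W\|\le R_2$ has at most $4R_2^2/s^2$ rows of norm at least $s/2$. By a union bound, one of the two conditions holds at each of the first $T$ queries with probability at least $1/2$, provided

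$$m\ge T+8T^2R_2^2/s^2 .$$

The right side is at most $Q^{C_\kappa}$.

On this event, an output with index $t\le T/8-1$ has $f(W)\ge-T/8$ by Step 3. Therefore

$$f(W)-f_*\ge T/8\ge(f(0)-f_*)/16 .$$

Averaging as in Appendix C proves the theorem.

Strong convexity also gives $\|W_*\|^2\le16T^3$. The error is thus $\Omega(L_0D^2/T^2)$ with $L_0=24$ and $D^2=16T^3$, as claimed in Section 6. ∎
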